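# SHARP UNIFORM BOUNDS FOR THE ENVELOPE RISKS OF SLICED DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a decision problem is repeated $n$ times, partial knowledge of the parameters can be expressed in two ways. The empirical distribution of a fixed parameter vector may be known to lie in a class $V$, or the parameters may be drawn independently from an unknown member of $V$. Let $r_n(V)$ and $r_\sim^*(V)$ be the corresponding minimax risks per component. In Cogburn's theory of stringency [3], $V$ runs through the slices of an equivalence relation, and these risks are the envelopes against which procedures are judged. His Theorem 3.3 states that $r_n(V)\to r_\sim^*(V)$ for each slice, provided the multivariate excess $e_n$ tends to zero and several regularity hypotheses hold. He observes that uniform convergence is needed to carry solutions from one problem to the other, and that his theorem does not supply it.

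For slices determined by $k$ generalized moments we prove, for every $n$ and with no assumption on $e_n$, that
$$0\le r_\sim^*(V)-r_n(V)\le\begin{cases}C\sqrt{\kappa/n}&\text{for any loss in }[0,1],\\ C\kappa/n&\text{for squared error loss in }[0,1],\end{cases}\qquad \kappa=(k+a)(1+h).$$
The constant $C$ is absolute. Here $a$ is the number of spare coordinates needed to meet the moments exactly, and $h$ is the information that such a coordinate gives away. For prescribed cell probabilities, and for upper bounds on nonnegative moments, $\kappa$ is of order $k$ whatever the experiment. In general $h$ need not exceed the Shannon capacity of one observation. Both bounds have the best possible order in $k$, $h$ and $n$ jointly.

Section 2 gives the definitions. Section 3 constructs a prior that nearly meets the moment constraints, and under which each parameter has almost the same posterior as under independence. Section 4 compares the envelopes. It also shows that Cogburn's conclusion holds without $e_n\to0$, and that with $e_n\to0$ it becomes uniform for moment slices even when $h$ is infinite. Section 5 treats his binomial example and proves sharpness.

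The closest earlier work concerns the finest slicing, in which $V$ is a single distribution. Hannan and Huang [10] obtained $O(n^{-1/2})$ for finite parameter spaces, with constants depending on the experiment. Mashayekhi [15] proved uniform convergence for norm compact families of equivalent measures. Greenshtein and Ritov [8] obtained essentially $O(1/n)$ for squared error under further conditions. The most recent bounds, of Han and Niles-Weed [9] and Liang and Han [13], involve the $\chi^2$ capacity of the experiment, which can be exponentially larger than its Shannon capacity. Our theorem covers the finest slicing only when the parameter space is finite. For moment constraints, the standard results are asymptotic equivalences in particular models, such as those of Donoho and Johnstone [7] for Gaussian noise. I know of no earlier bound of the above kind for general experiments. Borrowed techniques are credited where they are used.

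**2. Slices determined by moments.** We follow the notation of [3]. The elements are these.

1. A *basic problem*, with parameter space $\Theta$, distributions $P_\theta$ on $\mathfrak X$, decision space $D$ and loss $L\ge0$. Decision functions $\delta$ may be randomized. The risk is $R(\theta,\delta)$, and the minimax risk $m(\Theta)$ is finite.

2. The *Bayes risk* $R^*(\pi,\delta)=\int R(\theta,\delta)\,\pi(d\theta)$ and the *Bayes envelope* $r^*(\pi)=\inf_\delta R^*(\pi,\delta)$.

3. The *$n$-stage multivariate problem*. The observations $X_i\sim P_{\theta_i}$ are independent, each of the $n$ decisions may use all of them, and $R_n(\theta^{(n)},\delta^{(n)})$ is the expected average loss. The empirical distribution of $\theta^{(n)}=(\theta_1,\dots,\theta_n)$ is $\tau_n(\theta^{(n)})$.

4. The *envelopes* of a class $V$ of priors,
$$r_\sim^*(V)=\inf_\delta\sup_{\pi\in V}R^*(\pi,\delta),\qquad r_n(V)=\inf_{\delta^{(n)}}\ \sup_{\tau_n(\theta^{(n)})\in V}R_n(\theta^{(n)},\delta^{(n)}),$$
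an empty supremum being $0$. Using the same $\delta$ in every coordinate shows that $r_n(V)\le r_\sim^*(V)$ ([3], Theorem 3.1).

5. A measurable map $\phi:\Theta\to\mathbb R^k$, $k\ge1$, and the convex hull $K$ of $\phi(\Theta)$. For $v\in K$, the class $V=\{\pi:\int\phi\,d\pi=v\}$ is a *slice of rank $k$*. The map $\phi$ need not be bounded or continuous.

Throughout, KL denotes Kullback–Leibler divergence, $\|p-q\|_{TV}=\sup_A|p(A)-q(A)|$, and $C$ is an absolute constant that may change from line to line. We use two hypotheses.

(V) *$r_\sim^*(V)$ is the supremum of $r^*(\pi)$ over the finitely supported $\pi\in V$.*

This follows from the standing assumption (3.8) of [3] together with hypothesis (B) there. It makes $r_\sim^*(V)$ the envelope of the $n$-stage empirical Bayes problem as well. By Richter's theorem [16], finitely many finite integrals of a prior can be matched by a finitely supported prior. For a slice of rank $k$, therefore, (V) says only that the one-stage game against finitely supported members of $V$ has a value.

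The second hypothesis involves $n$, an integer $a\ge0$ and a number $h\in[0,\infty]$.

(D) *For each $m$ with $a\le m\le n$ there is a distribution $Q_m$ on $\mathfrak X^{(m)}$ with the following property. Whenever*
$$(n-a)v-\sum_{i=1}^{n-m}\phi(\theta_i)\in(m-a)K,\tag{2.1}$$
*there are $\theta_{n-m+1},\dots,\theta_n$ such that $\tau_n(\theta^{(n)})\in V$ and*
$$\mathrm{KL}(P_{\theta_{n-m+1}}\times\cdots\times P_{\theta_n}\,\|\,Q_m)\le h(m+k).$$

In the following cases the same constants serve for all slices and all $n$.

*Cell probabilities.* Let $\phi$ consist of the indicators of $k$ of the $k+1$ cells of a partition, and let $nv$ have integer coordinates. Complete the sequence with fixed representatives of the cells, in a fixed order. At most $\binom{m+k}{k}\le2^{m+k}$ completions occur. Taking $Q_m$ to be the average of their laws gives $a=0$, $h=\log2$.

*Moment inequalities.* Suppose $\phi\ge0$ coordinatewise and $\phi(\theta_0)=0$ for some $\theta_0$. The constraints $\int\phi\,d\pi\le v$ define a slice once we adjoin to $\theta$ a slack variable $u\in[0,\infty)^k$, affecting neither $P_\theta$ nor $L$, and replace $\phi$ by $\phi+u$. Completing with points $(\theta_0,u)$ gives $a=h=0$.

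*Uniformly attainable slices.* Hypothesis (A) of [3] asks that $V$ contain an empirical distribution of every order $m\ge n(V)$. Suppose $n(V)\le n_0$ for all slices; for instance, $n_0=1$ if $\phi(\Theta)$ is convex. The amount to be supplied by the last $m$ coordinates lies in $mK$. So (D) holds with $a=n_0$ and $h=\sup_\theta\mathrm{KL}(P_\theta\|Q)$, for any $Q$. The infimum of this quantity over $Q$ is the Shannon capacity.

**3. Nearly independent priors with prescribed moments.** The moment sums of an independent sample from $\pi$ miss their target by an amount of order $\sqrt n$. We shall condition a Poisson sample so that only $O(k)$ coordinates are needed to make up the difference. This requires upper and lower local limit bounds that agree within a factor $C^k$, for arbitrary $\pi$ and $\phi$.

We use Ball's form of the Brascamp–Lieb inequality [1]. If unit vectors $u_j\in\mathbb R^p$ and numbers $c_j>0$ satisfy $\sum c_ju_ju_j^T=I$, then $\sum c_j=p$ and, for integrable $f_j\ge0$,
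$$\int_{\mathbb R^p}\prod_jf_j(\langle y,u_j\rangle)^{c_j}\,dy\le\prod_j\Big(\int f_j\Big)^{c_j}.\tag{3.1}$$

The first lemma chooses coordinates. The choice is a robust scatter matrix of the kind studied by Maronna [14].

**LEMMA 3.1.** *Let $\psi_1,\dots,\psi_J\in\mathbb R^p$ be nonzero, with weights $\nu_j>0$. There is a subspace $F$, of dimension $d$ say, such that the vectors outside $F$ have total weight at most $4(p-d)$. If $d\ge1$, there are also an inner product on $F$ and numbers $0\le\gamma_j\le\nu_j/4$, for $\psi_j\in F$, such that*
$$\gamma_j=\nu_j/4\ \text{ if }|\psi_j|>1,\qquad\gamma_j=0\ \text{ if }|\psi_j|<1,\qquad\sum_{\psi_j\in F}\gamma_j\frac{\psi_j\psi_j^T}{|\psi_j|^2}=I.$$

PROOF. Among subspaces with the first property take one of least dimension. If $F'$ has codimension $i\ge1$ in $F$, the weight of $F\setminus F'$ exceeds $4i$. Only finitely many weights occur, so it is at least $(4+\epsilon)i$ for a fixed $\epsilon>0$. We minimize
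$$\Phi(A)=\sum_{\psi_j\in F}\nu_j\log^+\langle\psi_j,A\psi_j\rangle-4\log\det A$$
over positive definite $A$ on $F$.

Along a minimizing sequence, let the eigenvalues be $e^{\alpha_1}\ge\dots\ge e^{\alpha_d}$. We may assume that the orthonormal eigenvectors converge to $e_1,\dots,e_d$. Let $i(j)$ be the first $i$ with $\langle\psi_j,e_i\rangle\neq0$. The $j$th logarithm is at least $\alpha_{i(j)}^+-O(1)$, and $\{j:i(j)\le i\}$ has weight at least $(4+\epsilon)i$. Summation by parts gives
$$\Phi(A)\ge\epsilon\sum\alpha_i^++4\sum\alpha_i^--O(1).$$
Hence the $\alpha_i$ are bounded and a minimizer exists.

Use the minimizer as the inner product, and put $u_j=\psi_j/|\psi_j|$. The one-sided derivative of $\Phi$ at $I$ in any symmetric direction $H$ is nonnegative. This says that $\max_\gamma\sum\gamma_j\langle u_j,Hu_j\rangle\ge\operatorname{tr}H$, where $\gamma$ ranges over the box specified in the lemma. By the separation theorem, $I$ belongs to the compact convex set of the matrices $\sum\gamma_ju_ju_j^T$. ∎

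The upper local bound combines Fourier inversion with (3.1), a method of Ball [1] and of Rudelson and Vershynin [17].

**LEMMA 3.2.** *Let $Y$ be a compound Poisson vector in $\mathbb R^p$, with jumps in the unit ball and covariance $\Gamma$. Let $G$ be an independent standard normal vector. Then the density of $Y+G$ and the probabilities $P(|Y-z|\le\sqrt p)$, $z\in\mathbb R^p$, are at most $C^p\det(I+\Gamma)^{-1/2}$.*

PROOF. The density at $z$ is at least $(2\pi e)^{-p/2}P(|Y-z|\le\sqrt p)$, so it suffices to bound the density. Approximating the jumps uniformly, we may suppose that they take finitely many nonzero values $\zeta_j$, with intensities $\lambda_j$. Put
$$T=(I+\Gamma)^{-1/2},\qquad\ell_j=|T\zeta_j|^2\le1,\qquad u_j=T\zeta_j/\sqrt{\ell_j},\qquad c_j=\lambda_j\ell_j .$$
If $T^2=\sum\sigma_ie_ie_i^T$ is the spectral decomposition, then $\sum\sigma_ie_ie_i^T+\sum c_ju_ju_j^T=I$.

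The matrix $A=I+\sum c_j\zeta_j\zeta_j^T$ has trace at most $2p$, so $\det A\le2^p$. Since $A\succeq I$, the standard normal density is at most $2^{p/2}$ times the $N(0,A)$ density. Replace $G$ by an $N(0,A)$ vector, apply Fourier inversion, and write the frequency as $Ty$. The density of $Y+G$ is then at most
$$2^{p/2}(2\pi)^{-p}\det T\int\prod_i\big(e^{-\langle y,e_i\rangle^2/2}\big)^{\sigma_i}\prod_jf_j(\langle y,u_j\rangle)^{c_j}\,dy,$$
where $f_j(r)=\exp\{-\ell_jr^2/2-(1-\cos(\sqrt{\ell_j}\,r))/\ell_j\}$. Now
$$\int f_j=\ell_j^{-1/2}\int e^{-x^2/2-(1-\cos x)/\ell_j}\,dx\le C.$$
Indeed, on $|x-2\pi i|\le\pi$ we have $1-\cos x\ge2(x-2\pi i)^2/\pi^2$, and the maxima of $e^{-x^2/2}$ on these intervals are summable. Now apply (3.1). ∎

For the next three lemmas, fix nonzero vectors $\xi_1,\dots,\xi_J$ in the unit ball of $\mathbb R^d$ and weights $\nu_j>0$. Assume there are numbers $\gamma_j$ with
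$$0\le\gamma_j\le\nu_j/4,\qquad\gamma_j=0\text{ unless }|\xi_j|=1,\qquad\sum\gamma_j\xi_j\xi_j^T=I.\tag{3.2}$$
Under $P$, draw a Poisson number of *items*, with mean $\lambda=\sum\nu_j$. Give them independent *types* $j_i$ with probabilities $\nu_j/\lambda$. The counts $N_j$ of the types are then independent Poisson variables with means $\nu_j$. Put
$$S=\sum N_j\xi_j,\qquad s=\sum\nu_j\xi_j,\qquad\Sigma=\sum\nu_j\xi_j\xi_j^T,\qquad Z=\Big\{\sum t_j\gamma_j\xi_j:0\le t_j\le1\Big\}.$$
Then $\Sigma\succeq4I$ and $\sum\gamma_j=d$. By the Schwarz inequality, $Z$ lies in the ball of radius $\sqrt d$ about the origin.

Let $B$ range over the sets of $d$ indices whose vectors form a basis, and let $\xi_B$ be the matrix of these vectors. Since $|\det\xi_B|\le1$, the volume formula for zonotopes [18] and the Cauchy–Binet formula give the bound of Ball [2],
$$\operatorname{vol}Z=\sum_B|\det\xi_B|\prod_{j\in B}\gamma_j\ \ge\ \sum_B(\det\xi_B)^2\prod_{j\in B}\gamma_j=1.\tag{3.3}$$

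The lower local bound comes from counting the vertices of a random linear program. Koenker and Bassett [11] obtain the exact density of regression quantiles by a similar count.

**LEMMA 3.3.** *There is a vector $f=\sum x_j\xi_j$, with $x_j\ge0$ and $\sum x_j\le d$, such that*
$$P(s-f-S\in Z)\ge e^{-5d}(\det\Sigma)^{-1/2}.$$

PROOF. Let $p^*$ be the supremum of $P(s-\xi_Bx-S\in Z)$ over $B$ and $x\in[0,1]^B$. For each $j$ take a Poisson process $c_{j1}<c_{j2}<\cdots$ on the line, with intensity $\nu_je^c\,dc$. Take $U$ uniform on $Z$, and let all these be independent. Consider the convex, locally piecewise linear function
$$\Phi(y)=\sum_{j,i}(\langle y,\xi_j\rangle-c_{ji})^+-\langle y,s-U\rangle .$$
We have $s-U=\sum\beta_j\xi_j$ with every $\beta_j>0$. Each function $\sum_i(t-c_{ji})^+-\beta_jt$ tends to infinity with $|t|$, and the $\xi_j$ span $\mathbb R^d$. So the minimizers of $\Phi$ form a nonempty compact convex set.

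Let $y$ be an extreme point of this set. The normals of the hyperplanes $\langle\cdot,\xi_j\rangle=c_{ji}$ through $y$ span $\mathbb R^d$, since otherwise $\Phi$ would be constant on a segment centered at $y$. Almost surely, hyperplanes with dependent normals have no common point. Thus these normals form a basis $B$. Since $0$ is a subgradient at $y$,
$$s-U-\sum_j\#\{i:c_{ji}<\langle y,\xi_j\rangle\}\,\xi_j\ \in\ \xi_B[0,1]^B.\tag{3.4}$$

The expected number of vertices satisfying (3.4) is therefore at least $1$. By Mecke's formula [12], the expectation of a sum over the points of a Poisson process is found by inserting a point and integrating against the intensity. Apply this to each process indexed by $B$, and change variables from the inserted points to $y$. Write $t_j=\langle y,\xi_j\rangle$, and let $P_y$ give the counts the Poisson means $\nu_je^{t_j}$. We obtain
$$1\le\sum_B\int|\det\xi_B|\prod_{j\in B}\nu_je^{t_j}\ P_y\big(s-U-S\in\xi_B[0,1]^B\big)\,dy.$$
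By (3.3), the probability here is at most $|\det\xi_B|\int_{[0,1]^B}P_y(s-\xi_Bx-S\in Z)\,dx$.

Put $\rho(t)=e^t-1-t$ and $\Lambda(y)=\sum\nu_j\rho(t_j)$. Then $dP_y/dP=\exp\{\langle y,S-s\rangle-\Lambda(y)\}$. On the event $s-\xi_Bx-S\in Z$,
$$\langle y,S-s\rangle\le-\sum_{j\in B}x_jt_j+\sum_j\gamma_jt_j^-\le-\sum_{j\in B}x_jt_j+d+\Lambda(y)/4,$$
because $t^-\le1+\rho(t)$. Integrate over $x$ and use Cauchy–Binet. With $w(t)=(e^t-1)/t$, this gives
$$1\le p^*\int e^{d-3\Lambda(y)/4}\det\Big(\sum_j\nu_jw(t_j)\xi_j\xi_j^T\Big)\,dy.$$

Let $\ell_j=\langle\xi_j,\Sigma^{-1}\xi_j\rangle$, so that $\ell_j\le1/4$ and $\sum\nu_j\ell_j=d$. We have $w-1\le1+\rho$, and $\det A\le e^{\operatorname{tr}A-d}$ for positive definite $A$. So the last determinant is at most $e^{d+\Lambda(y)/4}\det\Sigma$, and
$$1\le p^*e^{2d}\det\Sigma\int e^{-\Lambda(y)/2}\,dy.$$

Finally, $3\rho(t)\ge\min(t^2,|t|)\ge\sqrt{\ell_j}\,|t|-\ell_j$. With $u_j=\Sigma^{-1/2}\xi_j/\sqrt{\ell_j}$, it follows that
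$$\tfrac12\Lambda(y)\ge\tfrac16\sum_j\nu_j\ell_j\,|\langle\Sigma^{1/2}y,u_j\rangle|-\tfrac d6 .$$
Since $\sum\nu_j\ell_ju_ju_j^T=I$, inequality (3.1) bounds the integral by $e^{d/6}12^d(\det\Sigma)^{-1/2}$. The lemma follows because $12e^{13/6}<e^5$. ∎

Now attach to each item, independently, an observation $X_i$ whose distribution depends in an arbitrary way on its type. Also toss a fair coin for each item. Under $P$, the heads and the tails form two independent Poisson samples.

Call an event $\mathcal E$ *good* if it is determined by the types, implies $|S-z|\le\sqrt d$ for some fixed $z$, and satisfies
$$P(\mathcal E)\ge e^{-6d}(\det\Sigma)^{-1/2}.$$
For a good event write $\mu=P(\cdot\mid\mathcal E)$. Conditioning does not change the law of the observations and coins given the types.

The next step, comparing half of a conditioned sample with an independent sample, is familiar from Diaconis and Freedman [6] and Dembo and Zeitouni [5]. The passage from a block to single coordinates in Lemma 3.5 follows Csiszár [4].

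**LEMMA 3.4.** *If $Y\ge0$ depends on the heads alone, or on the tails alone, then $E_\mu Y\le Cd+\log E_Pe^Y$. Consequently, for $0\le u\le1$,*
$$E_\mu\sum_iu(j_i,X_i)\le Cd+2E_P\sum_iu(j_i,X_i).\tag{3.5}$$

PROOF. The density of the heads under $\mu$ with respect to $P$ is $P(\mathcal E\mid\text{heads})/P(\mathcal E)$. This is at most $C^d$, by Lemma 3.2 applied to the sum over the tails. Jensen's inequality gives the first assertion. For (3.5), apply it to each half, using the Poisson exponential formula and $e^u-1\le2u$. ∎

**LEMMA 3.5.** *Let $\mathcal F$ be generated by the number of items, their observations and their coins. Let $W$ be a further observation whose conditional law, given everything else, depends only on the types. Suppose this law has divergence at most $b$ from a law determined by $\mathcal F$. Let $p_i$ be the $P$-posterior of $j_i$ given $X_i$, and $q_i$ its $\mu$-posterior given $\mathcal F$ and $W$. Then*
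$$E_\mu\sum_i\mathrm{KL}(q_i\|p_i)\le Cd+2b.$$

PROOF. Let $\mathcal G$ be generated by $\mathcal F$ and the types of the heads. Let $\Delta_{\mathcal F}$ and $\Delta_{\mathcal G}$ be the divergences of $\mu$ from $P$ on these $\sigma$-algebras. Both are at most $-\log P(\mathcal E)$.

Under $P$ the types are independent given $\mathcal F$. Divergence from a product measure is at least the sum of the marginal divergences. Also, $q_i$ does not depend on the coins. The chain rule therefore gives
$$\tfrac12E_\mu\sum_i\mathrm{KL}(q_i\|p_i)=E_\mu\sum_{\text{heads}}\mathrm{KL}(q_i\|p_i)\le\Delta_{\mathcal G}-\Delta_{\mathcal F}+b.\tag{3.6}$$
Here $b$ bounds the mutual information between $W$ and the types, given $\mathcal F$.

Let $\bar\xi_i=E_P(\xi_{j_i}\mid X_i)$. Let $\Sigma_1$ be the $P$-covariance of $\sum_i\bar\xi_i$, and put $\Sigma_2=\Sigma-\Sigma_1\succeq0$ and $H=I+\Sigma_2$. It suffices to prove
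$$\Delta_{\mathcal G}\le\tfrac12\log\frac{\det\Sigma}{\det H}+Cd,\qquad\Delta_{\mathcal F}\ge\tfrac12\log\frac{\det\Sigma}{\det H}-Cd.\tag{3.7}$$

For the first inequality, work under $P$. Redraw the types of the tails independently from their posteriors $p_i$, and let $S'$ be the new value of $S$. Then $(S,S')/\sqrt2$ is compound Poisson with jumps in the unit ball of $\mathbb R^{2d}$. The cross covariance of $S$ and $S'$ is $\Sigma-\Sigma_2/2$. So the covariance of $(S,S')/\sqrt2$ is orthogonally equivalent to the block diagonal matrix with blocks $\Sigma-\Sigma_2/4$ and $\Sigma_2/4$. Lemma 3.2 yields
$$E_P\big[P(\mathcal E\mid\mathcal G)^2\big]\le P\big(|S-z|\le\sqrt d,\ |S'-z|\le\sqrt d\big)\le C^d(\det\Sigma\,\det H)^{-1/2}.$$
By Jensen's inequality, $\Delta_{\mathcal G}\le\log\{E_P[P(\mathcal E\mid\mathcal G)^2]/P(\mathcal E)^2\}$. This proves the first inequality.

For the second, we show that under $\mu$ the sum $\sum\bar\xi_i$ stays near $z$ in a suitable norm. Put $\eta_i=H^{-1/2}(\xi_{j_i}-\bar\xi_i)$. For a single item under $P$,
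$$E\eta=0,\qquad|\eta|\le2,\qquad\lambda E|\eta|^2=\operatorname{tr}(H^{-1}\Sigma_2)\le d.$$
Define
$$\Psi(y)=|y|^2+\lambda E(\cosh\langle y,\eta\rangle-1),\qquad\mathcal T=\{\Psi\le6d\},\qquad\|x\|=\max_{y\in\mathcal T}\langle y,x\rangle .$$
The set $\mathcal T$ is a symmetric convex body, and $\|x\|\le\sqrt{6d}\,|x|$. For standard normal $G$,
$$E\Psi(G)=d+\lambda E(e^{|\eta|^2/2}-1)\le3d.$$
Thus $\mathcal T$ has Gaussian measure at least $1/2$, and hence volume at least $1$. By the Blaschke–Santaló inequality [18], the product of the volumes of $\mathcal T$ and its polar $\mathcal T^\circ$ is at most the squared volume of the unit ball. Therefore
$$\int e^{-\|x\|}\,dx=d!\,\operatorname{vol}\mathcal T^\circ\le(2\pi)^d.\tag{3.8}$$

Choose a set $\mathcal N\subset\mathcal T$ of at most $5^d$ points with $\mathcal T\subset\mathcal N+\mathcal T/2$. Then $\|x\|\le2\max_{y\in\mathcal N}\langle y,x\rangle$. Since $\rho(t)\le2(\cosh t-1)$,
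$$\log E_P\exp\Big\langle y,\sum_{\text{heads}}\eta_i\Big\rangle=\frac\lambda2E\rho(\langle y,\eta\rangle)\le\Psi(y).$$
It follows that $E_P\exp(\frac12\|\sum_{\text{heads}}\eta_i\|)\le5^de^{6d}$, and likewise for the tails. Lemma 3.4 now gives $E_\mu\|\sum_i\eta_i\|\le Cd$.

Let $G$ be independent of everything under both measures, and put
$$Y=H^{-1/2}\Big(\sum_i\bar\xi_i-z\Big)+G=H^{-1/2}(S-z)-\sum_i\eta_i+G.$$
The second expression shows that $E_\mu\|Y\|\le Cd$. By the first expression and Lemma 3.2, the $P$-density of $Y$ is at most
$$C^d\det(I+H^{-1/2}\Sigma_1H^{-1/2})^{-1/2}\le C^d(\det H/\det\Sigma)^{1/2}.$$
Since $Y$ is a function of $\mathcal F$ and $G$, the variational inequality for divergence gives $\Delta_{\mathcal F}\ge-E_\mu\|Y\|-\log E_Pe^{-\|Y\|}$. With (3.8), this completes the proof of (3.7). ∎

We return to the decision problem. For a finitely supported prior $\pi$, let $\pi(\cdot\mid x)$ be the posterior given one observation.

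**THEOREM 3.1.** *Let $\pi$ be finitely supported, let $\phi:\Theta\to\mathbb R^k$, and let $n\ge1$. There is a random sequence $\theta_1,\dots,\theta_N$ of atoms of $\pi$ which always satisfies*
$$0\le n-N\le Ck,\qquad n\int\phi\,d\pi-\sum_{i=1}^N\phi(\theta_i)\in(n-N)\operatorname{conv}\phi(\operatorname{supp}\pi),\tag{3.9}$$
*and which has the following property. Given the sequence, let $X_i\sim P_{\theta_i}$ and $W$ be independent. Suppose the law of $W$ has divergence at most $b$ from a law depending only on $N$. If $q_i$ is the posterior of $\theta_i$ given $N,X_1,\dots,X_N,W$, then*
$$E\sum_{i=1}^N\|q_i-\pi(\cdot\mid X_i)\|_{TV}^2\le C(k+b).\tag{3.10}$$

PROOF. Let the atoms be $\vartheta_j$. Apply Lemma 3.1 to $\psi_j=(1,\phi(\vartheta_j))$ and $\nu_j=n\pi\{\vartheta_j\}$. If $d=0$, then $n\le4(k+1)$ and we take $N=0$.

Otherwise, retain only the types with $\psi_j\in F$. Call such a type *light* if $|\psi_j|\le1$ and *heavy* if not. The vectors $\xi_j=\psi_j/\max(1,|\psi_j|)$ satisfy (3.2). The heavy types have total weight at most $4d$. So all the types that are not light, including those outside $F$, have total weight at most $4(k+1)$.

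The event $\mathcal E_0=\{s-f-S\in Z\}$ of Lemma 3.3 is good. By (3.5), the expected number of heavy items given $\mathcal E_0$ is at most $C_1d$, with $C_1$ absolute. Let $\mathcal E$ be the part of $\mathcal E_0$ on which this number is at most $2C_1d$. Then $P(\mathcal E)\ge P(\mathcal E_0)/2$, so $\mathcal E$ is good. Sample from $\mu=P(\cdot\mid\mathcal E)$, and let $\theta_1,\dots,\theta_N$ be the parameters of the light items, in order.

With $z'=s-f-S\in Z$, we have
$$\sum_{\text{all }j}\nu_j\psi_j-\sum_{\text{light}}N_j\psi_j=\sum_{\psi_j\notin F}\nu_j\psi_j+\sum_{\text{heavy}}\{\nu_j(\psi_j-\xi_j)+N_j\xi_j\}+f+z'.$$
The right side has the form $\sum\beta_j\psi_j$ with $\beta_j\ge0$ and $\sum\beta_j\le Ck$. The first coordinate shows that $\sum\beta_j=n-N$, and the other coordinates give (3.9).

To prove (3.10), let every heavy item show the same new symbol as its observation. Then $\mathcal F$ determines which items are light. By Jensen's inequality, it suffices to prove (3.10) for the posteriors given $\mathcal F$ and $W$. Lemma 3.5 and Pinsker's inequality do this with $p_i$ in place of $\pi(\cdot\mid X_i)$.

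For a light item, $p_i$ is $\pi(\cdot\mid X_i)$ conditioned on the light types. The distance between the two is therefore $u(X_i)$, where $u(x)=\pi(\text{not light}\mid x)$. Now
$$E_P\sum_{\text{light}}u(X_i)^2\le n\,\pi(\text{not light})\le4(k+1).$$
By (3.5), the same sum has $\mu$-expectation at most $Ck$. The triangle inequality finishes the proof. ∎

**4. The multivariate and empirical Bayes envelopes.** We can now prove the main result.

**THEOREM 4.1.** *Let $V$ be a slice of rank $k$ satisfying* (V) *and* (D), *and put $\kappa=(k+a)(1+h)$.*

(i) *If $0\le L\le M$, then*
$$0\le r_\sim^*(V)-r_n(V)\le CM\sqrt{\kappa/n}.$$

(ii) *Let $D$ be a closed convex subset of a separable Hilbert space, let $g:\Theta\to D$, and let $L(\theta,c)=|g(\theta)-c|^2$. For every estimator $t$ and every $M>0$,*
$$0\le r_\sim^*(V)-r_n(V)\le\frac{CM\kappa}{n}+2\sup_\theta E_\theta\big(|g(\theta)-t(X)|^2-M\big)^+ .$$
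*In particular, the bound is $CM\kappa/n$ if $L\le M$.*

PROOF. Both upper bounds are trivial when $\kappa\ge n$; in (ii), use the estimator $t$. Assume $\kappa<n$, so that $a<n$. By (V), it suffices to bound $r^*(\pi)-r_n(V)$ for a finitely supported $\pi\in V$.

In each case we shall choose a function $\varrho$ on the atoms of $\pi$, with $0\le\varrho\le4M$. Apply Theorem 3.1 with $n-a$ in place of $n$ and $(\phi,\varrho)$ in place of $\phi$. The last coordinate of (3.9) gives
$$\sum_{i\le N}\varrho(\theta_i)\ge n\int\varrho\,d\pi-CM(k+a).\tag{4.1}$$
The other coordinates give (2.1), with $m=n-N$ and $a\le m\le a+Ck$.

Complete each of the finitely many possible sequences by (D). This defines a prior on the vectors with $\tau_n(\theta^{(n)})\in V$, so its Bayes risk is a lower bound for $r_n(V)$. Let $W$ consist of the last $m$ observations. Then (3.10) holds with $b\le Ch(k+a)$. Writing $d_i=\|q_i-\pi(\cdot\mid X_i)\|_{TV}$, we have
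$$E\sum_{i\le N}d_i^2\le C\kappa.\tag{4.2}$$
We discard the losses in the last $m$ coordinates.

(i) Given $\epsilon>0$, choose $\delta_0(x)$ whose expected loss under $\pi(\cdot\mid x)$ is within $\epsilon$ of the infimum. This can be done measurably, because the loss vectors on the atoms of $\pi$ have a finite $\epsilon$-net. Take $\varrho=R(\cdot,\delta_0)$.

The difference of the losses of two decisions has oscillation at most $2M$. So, under $q_i$, no decision improves on $\delta_0(X_i)$ by more than $\epsilon+2Md_i$. By (4.1), (4.2) and the Schwarz inequality,
$$nr_n(V)\ge E\sum_{i\le N}\{\varrho(\theta_i)-\epsilon-2Md_i\}\ge nr^*(\pi)-n\epsilon-CM\kappa-CM\sqrt{n\kappa}.$$
Let $\epsilon\to0$ and recall that $\kappa<n$.

(ii) Let $g'(\theta,x)$ be the projection of $g(\theta)$ on the ball of radius $\sqrt M$ about $t(x)$. Let $\delta_0(x)$ be the mean of $g'(\cdot,x)$ under $\pi(\cdot\mid x)$, and take $\varrho(\theta)=E_\theta|g'(\theta,X)-\delta_0(X)|^2$.

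With $e=|g-g'|=(|g-t|-\sqrt M)^+$, we have
$$|g-\delta_0|^2\le|g'-\delta_0|^2+4\sqrt M\,e+e^2\le|g'-\delta_0|^2+2(|g-t|^2-M)^+ .$$
Hence $r^*(\pi)$ exceeds $\int\varrho\,d\pi$ by at most the last term in (ii).

Projection on a ball is a contraction. So the expected loss of any decision under $q_i$ is at least the variance of $g'(\cdot,X_i)$ under $q_i$. The mean of $g'(\cdot,X_i)$ under $q_i$ is within $2\sqrt M\,d_i$ of $\delta_0(X_i)$. The variance is therefore at least
$$\int|g'(\theta,X_i)-\delta_0(X_i)|^2\,q_i(d\theta)-4Md_i^2 .$$
Summing, taking expectations and using (4.1) and (4.2), we get $nr_n(V)\ge n\int\varrho\,d\pi-CM\kappa$. ∎

In the cases listed in Section 2, with $h$ finite, these bounds are uniform over the slices. A procedure whose multivariate risk exceeds $r_\sim^*$ by at most $\epsilon$ then exceeds the true envelope $r_n$ by at most $\epsilon$ plus the bound of the theorem. This is the step that [3] needs in order to obtain nearly stringent multivariate solutions.

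Two simpler results complete the comparison with Theorem 3.3 of [3]. The first removes from that theorem both $e_n\to0$ and hypothesis (C). It uses only a finite parameter case of Theorem 4.1, for which [10] would also serve. Let $\Pi_0$ be the set of all empirical distributions.

**THEOREM 4.2.** *Let $V$ be any convex class that contains an empirical distribution of every order $n\ge n(V)$. Suppose $r_\sim^*(V)=\sup_{\pi\in V\cap\Pi_0}r^*(\pi)$. Then $r_n(V)\to r_\sim^*(V)$, whether or not $L$ is bounded.*

PROOF. Let $\pi\in V$ be an empirical distribution of order $l$. Write $n=n_1+n_2$, where $l$ divides $n_1$ and $n(V)\le n_2<n(V)+l$. Fix the last $n_2$ parameters so that their empirical distribution is in $V$; their observations then amount to randomization. Let the first $n_1$ range over the vectors with empirical distribution $\pi$.

Apply Theorem 4.1(i) to these $n_1$ coordinates, with the atoms of $\pi$ as cells and the loss $\min(L,M)$. (The case of one atom is trivial.) This gives $\liminf r_n(V)\ge r_M^*(\pi)$, the Bayes envelope for the truncated loss. For any finitely supported posterior $p$,
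$$\inf_c\int\min(L,M)\,dp\ \ge\ \min\Big\{\inf_c\int L\,dp,\ \ M\min_{p\{\theta\}>0}p\{\theta\}\Big\}.$$
By monotone convergence, $r_M^*(\pi)\uparrow r^*(\pi)$. Take the supremum over $\pi$. ∎

The second result keeps the assumption $e_n\to0$ and obtains uniformity without any bound on $h$ or $L$. Write $r_n(\theta^{(n)})$ for the envelope of the slice containing $\tau_n(\theta^{(n)})$. The *excess* is
$$e_n=\inf_{\delta^{(n)}}\sup_{\theta^{(n)}}\{R_n(\theta^{(n)},\delta^{(n)})-r_n(\theta^{(n)})\}.$$
Lemma 3.1 of [3] states that, when the restricted multivariate problems have values, $nr_n(\theta^{(n)})$ is superadditive under concatenation of parameter vectors.

**THEOREM 4.3.** *Assume this superadditivity for the slices of rank $k$ defined by $\phi$. If $V$ satisfies* (V), *and satisfies* (D) *with $h=\infty$, then for every $l\ge1$,*
$$r_\sim^*(V)-r_n(V)\le e_l+m(\Theta)\{(k+1)l+a\}/n.$$
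*In particular, if $e_l\to0$, every slice satisfies* (V), *and $n(V)$ is bounded, then the convergence is uniform in $V$.*

PROOF. We may assume $n>a$. Let $\pi\in V$ be finitely supported, and draw a block $\theta^{(l)}$ from $\pi^l$. Every procedure has average risk at least $r^*(\pi)$, so $Er_l(\theta^{(l)})\ge r^*(\pi)-e_l$.

Maximize $Er_l$ over the distributions on $(\operatorname{supp}\pi)^l$ with $E\sum\phi(\theta_i)=lv$. This linear program has a solution carried by at most $k+1$ blocks, with weights $w_j$ say. Concatenate $\lfloor(n-a)w_j/l\rfloor$ copies of the $j$th block, for each $j$. The resulting sequence satisfies (2.1) and can be completed. By superadditivity and $0\le r_l\le m(\Theta)$,
$$nr_n(V)\ge n\{r^*(\pi)-e_l\}-\{(k+1)l+a\}\,m(\Theta).\qquad∎$$

**5. Two examples.** (a) *The binomial parameter with squared error loss.*

Let $X$ have the distribution $B(j,p)$, and let $\phi(p)=(p,\dots,p^k)$. Cogburn considers $k=j$. Hypothesis (V) holds by the minimax theorem, since the estimators form the cube $[0,1]^{j+1}$, on which the risk is convex and continuous. Taking $Q$ uniform gives $h=\log(j+1)$. For $k=1$ the range of $\phi$ is convex, and the envelopes differ by at most $C\log(j+1)/n$ on every slice.

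For general $k$ and $v$ in the interior of $K$, we claim that
$$0\le r_\sim^*(V)-r_n(V)\le\frac{C_k\log(j+1)}{n\,\operatorname{dist}(v,\partial K)},\tag{5.1}$$
where $C_k$ depends only on $k$.

Let $S_l$ be the set of sums of $l$ values of $\phi$. The Vandermonde determinant shows that $S_k$ contains a ball. Hence, for some integer $b$ and some $c\in K$ depending only on $k$, the set $S_b$ contains the ball of radius $(k+1)\operatorname{diam}K$ about $bc$. By Carathéodory's theorem and rounding, each point of $lK$ is within this distance of $S_l$. Thus $bc+lK\subset S_{b+l}$ for all $l$.

Take $a=b+\lceil b\operatorname{diam}K/\operatorname{dist}(v,\partial K)\rceil$. Then $av-bc\in(a-b)K$, so
$$av+(m-a)K\subset bc+(m-b)K\subset S_m\qquad(m\ge a).$$
This verifies (D), and Theorem 4.1(ii) gives (5.1).

(b) *Problems in which the bounds are attained.*

Let $k=3k'$, let $h\ge256$ be an integer, and let $n\ge kh$. We construct problems with finite $\Theta$ and $0\le L\le2$, satisfying (V), and (D) with $a=1$ and this $h$, such that
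$$r_\sim^*(V)-r_n(V)\ge\frac{kh}{12n}\tag{5.2}$$
for a squared error loss, and
$$r_\sim^*(V)-r_n(V)\ge\frac1{256}\sqrt{\frac{kh}{n}}\tag{5.3}$$
for another loss. Thus neither order in Theorem 4.1 can be improved. In particular, no bound tending to zero can depend on $k$, $a$, $M$ and $n$ alone.

Integers $J$ and $q$ with $k'(q+1)\le n$ will be chosen below. The parameter space consists of a null state and $k'$ blocks. Each block has $J$ *ordinary* states, and one *marker* state for each vector $w$ of $J$ nonnegative integers with sum $q$. Each block has its own three coordinates of $\phi$, which vanish outside the block. They equal
$$(1,0,(q+1)^j)\ \text{ at the $j$th ordinary state},\qquad\Big(0,1,-\sum_jw_j(q+1)^j\Big)\ \text{ at the marker }w.$$

Let $nv$ equal $(q,1,0)$ in each block. A parameter vector in the slice then has $q$ ordinary states and one marker in each block. By uniqueness of expansions in base $q+1$, the marker equals the vector of counts of the ordinary states. The slice also contains a prior $\pi$ with mass $q/(nJ)$ at every ordinary state: spread the marker mass evenly over the vectors $w$ with one nonzero entry.

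Every observation shows the kind of state and its block. A marker also shows a *message*, a function of $w$ with at most $2^{3h}$ values. Hypothesis (V) holds because $\Theta$ is finite.

To check (D), suppose (2.1) holds with $a=1$. The given sequence then contains no marker, at most $q$ ordinary states per block, and at most $n-k'(q+1)$ null states. Complete it, in a fixed order, with copies of the first ordinary state of each block, the correct markers, and null states. The appended observations have at most $2^{m+k}2^{hk}\le e^{h(m+k)}$ possible laws. Take $Q_m$ to be their average.

For (5.2), let $q=h$ and $J=2q$, and let the message be $w$ itself. Let $g$ be the $j$th unit vector of $\mathbb R^J$ at the $j$th ordinary state, and zero at markers and the null state. Let $D$ be the convex hull of these values. The $j$th ordinary state shows an unordered pair $\{j,j'\}$, where $j'$ is uniform on the other $J-1$ indices.

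Under $\pi$, the Bayes loss at an ordinary state is $1/2$, so $nr^*(\pi)=k'q/2$. In the multivariate problem the message identifies the true index whenever $w_{j'}=0$, which has probability at least $1/2$. Otherwise we use the midpoint of the two unit vectors. Hence $nr_n(V)\le k'q/4$, which gives (5.2).

For (5.3), let $J=h$, $l=\lfloor n/(2k'J)\rfloor$ and $q=Jl$. The message consists of the signs $\sigma_j$ of $w_j-l$, with $\operatorname{sign}0=1$. An ordinary state shows its index with probability $1/2$ and otherwise hides it. A decision is a vector $f\in[-1,1]^J$ with sum zero. The loss is $1-f_j$ at the $j$th ordinary state, and zero at the other kinds of state. Zero loss is attainable when the index is shown, and $nr^*(\pi)=k'q/2$.

Fix a block. Let $A_j$ be the number of hidden occurrences of $j$, and put $Y_j=l/2-(w_j-A_j)$, which is observed. For the hidden states use
$$f_j=\tfrac12(y_j-\bar y),\qquad y_j=\tfrac34\sigma_j+\tfrac14\operatorname{sign}Y_j,$$
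where $\bar y$ is the average of the $y_j$.

A centered $B(l,\frac12)$ variable has mean absolute value at least $\sqrt l/4$, by its second and fourth moments. Coupling $B(w_j,\frac12)$ with $B(l,\frac12)$ therefore gives $E|Y_j|\ge\sqrt l/4-|w_j-l|/2$. Since $A_j-l/2=Y_j+(w_j-l)$ and $EA_j=w_j/2$,
$$E(A_j-l/2)y_j\ge\tfrac38|w_j-l|+\tfrac14\big(E|Y_j|-|w_j-l|\big)\ge\sqrt l/16 .$$
Consequently, as $J\ge256$,
$$2E\sum_jA_jf_j\ge\frac{J\sqrt l}{16}-E\Big|\sum_jA_j-\frac q2\Big|\ge\frac{J\sqrt l}{16}-\frac{\sqrt{Jl}}2\ge\frac{J\sqrt l}{32}.$$
For every parameter vector in the slice, the expected total loss in each block is thus at most $q/2-J\sqrt l/64$. Since $l\ge n/(4k'J)$, this proves (5.3).
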